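\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\imb}{imb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\title{A Sharp Degree Threshold for Detection of Dense Subhypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of testing whether an $r$-uniform Erd\H{o}s--R\'enyi hypergraph $G^r(n,n^{-\beta})$ contains a planted $G^r(n^\gamma,n^{-\alpha})$. Dhawan, Mao and Wein showed that polynomials of degree $n^{o(1)}$ fail at this task when $\alpha>\max\{\beta\gamma,\ \beta/2+r(\gamma-1/2)\}$. We determine the degree that is needed in this regime. Suppose also that $\alpha<(r-1)\gamma$, since for larger $\alpha$ no degree suffices, and put
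\[
d=\frac{1-\gamma}{\beta-\alpha},\qquad \delta=\frac{\alpha-\beta\gamma}{(r-1)(1-\gamma)-\beta+\alpha}.
\]
The least degree of a separating polynomial is always $\Theta(n^\delta)$. When $d$ is irrational, and so for almost all parameters, the transition is sharp: degree $(1-\eps)C_r(d)n^\delta$ does not achieve weak separation, and degree $(1+\eps)C_r(d)n^\delta$ achieves strong separation. The constant $C_r(d)$ is given by the growth rate of the number of balanced hypergraphs with $d$ edges per vertex. Our test is a signed count of such hypergraphs whose variance is removed by polynomial extrapolation, at a cost of only a factor $1+o(1)$ in the degree.
\end{abstract}

\tableofcontents

\section{Introduction}

Planted dense subgraph detection is a standard example of a testing problem that seems to be computationally hard well inside the region where it is statistically possible. We study it for $r$-uniform hypergraphs on $n$ vertices. The observation has one of two laws:
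\begin{itemize}
\item under the \emph{null distribution}, each hyperedge is present independently with probability $q$;
\item under the \emph{planted distribution}, this probability is raised to $p$ inside a hidden random set of about $\rho n$ vertices.
\end{itemize}
We work in the log-density regime of \cite{BCC}, in which $p=n^{-\alpha}$, $q=n^{-\beta}$ and $\rho=n^{\gamma-1}$. The complexity of a test is measured by its degree as a polynomial in the hyperedge indicators; see \cite{KWB} for this framework.

Dhawan, Mao and Wein \cite{DMW} proved that constant degree suffices if $\alpha$ is less than $\max\{\beta\gamma,\ \beta/2+r(\gamma-1/2)\}$, and that degree $n^{o(1)}$ fails if $\alpha$ is greater. Their theorem leaves open at what degree polynomials begin to succeed in the hard regime.

Our main result is that this degree is $\Theta(n^\delta)$, with $\delta$ as in the abstract, and that it is $(1+o(1))C_r(d)n^\delta$ whenever $d=(1-\gamma)/(\beta-\alpha)$ is irrational. The parameters have a simple meaning. A graph with $d$ edges per vertex has the same expected number of copies in the planted part as in the whole null hypergraph, and $n^\delta$ is the scale at which subgraphs of this density first appear.

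Most of the work is in the upper bound, which faces two obstacles. First, the lower bound involves all nearly balanced graphs of density $d$, while a test needs graphs that are exactly balanced and whose proper parts are noticeably sparser. We show that for irrational $d$ these two families have the same exponential growth rate. Second, a count of $\ell$-vertex subgraphs scales like the $\ell$-th power of the size of the planted set, so it should not be expected to concentrate once $\ell\gg n^{\gamma/2}$. Applying a nonlinear polynomial to the count would at least double the degree. Instead we take a linear combination of counts of slightly perturbed graphs, with coefficients that cancel the fluctuations.

\subsection{Relation to prior work}

\paragraph{Polynomial degree in the log-density regime.}
The closest work is \cite{DMW}, from which we take the idea of conditioning on the absence of dense subgraphs in the planted part. Several other papers reach degree $n^{\Omega(1)}$. Jones, Potechin, Rajendran and Xu \cite{JPRX} prove sum-of-squares lower bounds of degree $n^c$, for some $c>0$, when $r=2$ and $\gamma\le1/2$. Hair and Sahai \cite{HS} adapt the calculation of \cite{DMW} to a fixed expanding planted hypergraph, as evidence of subexponential hardness. Fu and Sohn \cite{FS} treat estimation in our model. For $\gamma\le 1/2$ and $\alpha>\beta\gamma$ they rule out degree $n^c$ for some $c>0$, and note that their proof can be made quantitative. For $\gamma>1/2$ they reach degree of order $(q/p^2)^{1/(r-1)}$, which in our regime is polynomially smaller than $n^\delta$. On the algorithmic side, \cite[Section~5]{BCC} passes the log-density threshold for graphs in subexponential time. To our knowledge, the degree required for detection had not been determined even up to a constant factor.

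\paragraph{Tradeoffs and sharp thresholds.}
Tradeoffs between signal strength and degree have been studied for tensor PCA and sparse PCA \cite{KWB,DKWB}. Low-degree thresholds that are sharp in the \emph{signal strength} appear in \cite{SW,FS}. Here the signal is fixed and the threshold is sharp in the \emph{degree}. For other recent work on upper bounds in the low-degree framework, see \cite{NW,LDUB}.

\paragraph{Small dense subgraphs and balanced graphs.}
The scale $n^\delta$ comes from a familiar first-moment calculation for small subgraphs of given average degree; see \cite{JST}. We describe balanced graphs by fractional orientations, following Hakimi \cite{Hak}, Hajek \cite{Haj}, and Anantharam and Salez \cite{AS}, who showed that optimal loads are determined locally. Lemma~\ref{lem:allsizes} counts graphs through their local types, as do Bordenave and Caputo \cite{BC}. Lemma~\ref{lem:stair} is in the spirit of the constructions of Ruci\'nski and Vince \cite{RV}.

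\paragraph{Extrapolation.}
Our variance reduction is a form of Richardson extrapolation. It uses the well-known fact that expected subgraph counts in a random $N$-lift are rational functions of $N$. This fact also underlies the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}.

\subsection*{Notation}
A \emph{graph} is a simple $r$-uniform hypergraph, and $|H|$ is its number of edges. We write $V(H)$ for the set of vertices covered by edges, $H[U]$ for the set of edges contained in $U$, and $\partial_HW$ for the set of edges meeting $W$. An \emph{incidence} is a pair $(v,e)$ with $v\in e\in H$. The incidences form a bipartite \emph{incidence graph}, whose nodes are the vertices and edges of $H$. We write $(x)_j=x(x-1)\cdots(x-j+1)$, and $\{x\}$ for the fractional part of $x$. The symbol $o_\xi(1)$ denotes a quantity that, for all large sizes, is bounded by a function of $\xi$ and the fixed parameters that tends to $0$ with $\xi$.

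\section{Main results}

Fix $r\ge2$, $0<\alpha<\beta<r-1$ and $0<\gamma<1$. Let $p=n^{-\alpha}$, $q=n^{-\beta}$, $\rho=n^{\gamma-1}$ and $k=\rho n$. We observe $Y=(Y_e)$, indexed by the $r$-subsets $e$ of $[n]$.
\begin{itemize}
\item Under $\cP$, draw independent Bernoulli$(\rho)$ variables $z_1,\dots,z_n$ and put $Z=\{i:z_i=1\}$. Given $Z$, the $Y_e$ are independent Bernoulli variables, with mean $p$ if $e\subseteq Z$ and mean $q$ otherwise.
\item Under $\cQ$, the $Y_e$ are independent Bernoulli$(q)$ variables.
\end{itemize}
Let $\R[Y]_{\le D}$ be the space of polynomials of degree at most $D$.

\begin{definition}[\cite{BEH}]
A sequence of polynomials $f=f_n$ with $\E_\cP f\ne\E_\cQ f$ \emph{strongly separates} $\cP$ and $\cQ$ if
\[
\sqrt{\max\{\Var_\cP f,\Var_\cQ f\}}=o\big(|\E_\cP f-\E_\cQ f|\big).
\]
It \emph{weakly separates} them if the same holds with $O(\cdot)$ in place of $o(\cdot)$.
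\end{definition}

We assume throughout that
\begin{equation}\label{eq:regime}
\max\{\beta\gamma,\ \beta/2+r(\gamma-1/2)\}<\alpha<(r-1)\gamma .
\end{equation}
The first inequality describes exactly the hard regime of \cite{DMW}. If the second is reversed, polynomials of every degree fail (Remark~\ref{rem:impossible}). Define
\[
d=\frac{1-\gamma}{\beta-\alpha},\qquad \kappa=(r-1)d-1,\qquad
\delta=\frac{\alpha d-\gamma}{\kappa}=\frac{\alpha-\beta\gamma}{(r-1)(1-\gamma)-\beta+\alpha},\qquad L=n^\delta .
\]
By \eqref{eq:regime} we have $d>1/\beta>1/(r-1)$, so $\kappa>0$. Direct calculation also gives
\begin{equation}\label{eq:identities}
\rho=(q/p)^d,\qquad kp^d=L^{-\kappa},\qquad 0<\delta<\frac{\alpha}{r-1}<\gamma .
\end{equation}

We now define the leading constant. An \emph{orientation} of a graph $H$ on $[\ell]$ gives each incidence a \emph{share} $\theta(v,e)\ge0$, with $\sum_{v\in e}\theta(v,e)=1$ for every edge $e$. The \emph{load} of $v$ is $\lambda_v=\sum_{e\ni v}\theta(v,e)$. The \emph{imbalance} of $H$ is
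\[
\imb(H)=\min_\theta\sum_{v\in[\ell]}|\lambda_v-d| .
\]
It changes by at most $1$ when an edge is added or deleted. Call $H$ \emph{sparse} if $|H[U]|\le d|U|$ for all $U$. By the max-flow min-cut theorem, $H$ is sparse if and only if some orientation has all loads at most $d$. In that case $\imb(H)=d\ell-|H|$.

\begin{definition}
The \emph{weight} of a family $\mathcal H$ of graphs on $[\ell]$ is $w(\mathcal H)=\sum_{H\in\mathcal H}\ell^{-(r-1)|H|}$. Let $\cB_\ell(\eta)$ be the family of graphs on $[\ell]$ with imbalance at most $\eta\ell$. Set
\[
s=s_r(d)=\lim_{\eta\downarrow0}\ \limsup_{\ell\to\infty}\frac1\ell\log w(\cB_\ell(\eta)),
\qquad
C_r(d)=d\exp\Big(-\frac{1+s}{\kappa}\Big).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime} and fix $\eps\in(0,1)$.
\begin{itemize}
\item (Lower bound) If $D\le(1-\eps)C_r(d)\,n^\delta$, then no polynomial in $\R[Y]_{\le D}$ weakly separates $\cP$ and $\cQ$.
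\item (Upper bound) If $d$ is irrational and $D\ge(1+\eps)C_r(d)\,n^\delta$, then some polynomial in $\R[Y]_{\le D}$ strongly separates $\cP$ and $\cQ$. If $d$ is rational, the same holds for $D\ge C'n^\delta$, where $C'$ depends only on $r$ and $d$.
\end{itemize}
\end{theorem}

For example, if $r=2$, $\beta=\gamma=1/2$ and $\alpha=1/4+x$ with $0<x<1/4$, the required degree is $\Theta(n^{4x/(1+4x)})$. For rational $d$ we do not determine the leading constant, and we do not treat equality in \eqref{eq:regime}.

The next proposition shows that $0<C_r(d)<\infty$ and describes the constant more concretely. Let $\cT_\ell$ be the family of sparse graphs on $[\ell]$ with exactly $\lfloor d\ell\rfloor$ edges. Let $\cT_{\ell,\Delta}$ consist of those with maximum degree at most $\Delta$.

\begin{proposition}\label{prop:count}
Let $d>1/(r-1)$.
\begin{enumerate}
\item[(i)] There is $K=K(r,d)$ such that $w(\cT_{\ell,K})\ge K^{-\ell}$ for all large $\ell$. In particular $s>-\infty$.
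\item[(ii)] If $d$ is irrational, then for each $\xi>0$ there is $\Delta$ such that $w(\cT_{\ell,\Delta})\ge\e^{(s-\xi)\ell}$ for all large $\ell$.
\item[(iii)] The quantity $I_r(d)=d\log\frac{\e}{r!\,d}-s_r(d)$ is nonnegative, and it is $O_r(\log d)$ for $d\ge3$.
\end{enumerate}
\end{proposition}

Thus, for irrational $d$, a uniformly random graph with $\ell$ vertices and $\lfloor d\ell\rfloor$ edges is sparse with probability $\e^{-(I_r(d)+o(1))\ell}$. For all $d$,
\[
C_r(d)=d\Big(\e^{I_r(d)-1}\big(r!\,d/\e\big)^d\Big)^{1/\kappa},
\]
and this is $(1+O_r(\log d/d))\,d\,(r!\,d/\e)^{1/(r-1)}$ as $d\to\infty$.

The two halves of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, and Proposition~\ref{prop:count} is proved in Appendix~\ref{app:count}. We will often use that the graphs on $[\ell]$ with $j$ edges have weight at most $(\ell/r!)^j/j!$. Consequently
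\begin{equation}\label{eq:weights}
w(\text{all graphs on }[\ell])\le\e^\ell,\qquad w(\{H:|H|\le\xi\ell\})\le\e^{o_\xi(1)\ell}.
\end{equation}

\section{Detection lower bound}\label{sec:lower}

Put $\ell_*=\e^{-(1+s)/\kappa}L$, so that $C_r(d)n^\delta=d\ell_*$. In this section $D\le(1-\eps)d\ell_*$.

We generate $\cP$ as the union of a sample from $\cQ$ and an independent graph $A$. Given $Z$, the graph $A$ contains each $r$-subset of $Z$ independently with probability $(p-q)/(1-q)\le p$. Define the event
\[
\cE=\big\{\,|S|\le d\,|V(S)|\ \text{ for every } S\subseteq A \text{ with } |S|\le D\,\big\},
\]
and let $\cP'$ be the law of $Y$ given $\cE$. The functions $\phi_S=\prod_{e\in S}(Y_e-q)/\sqrt{q(1-q)}$ with $|S|\le D$ are orthonormal under $\cQ$ and span the functions of degree at most $D$. Write
\[
\|L'_{\le D}\|^2=\sum_{|S|\le D}(\E_{\cP'}\phi_S)^2 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:main} (lower bound)]
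For $f\in\R[Y]_{\le D}$, the Cauchy--Schwarz inequality gives
\[
|\E_{\cP'}f-\E_\cQ f|\le\sqrt{(\|L'_{\le D}\|^2-1)\Var_\cQ f},\qquad
|\E_\cP f-\E_{\cP'}f|\le\frac{\sqrt{\P(\cE^c)\Var_\cP f}}{\P(\cE)} .
\]
By Lemma~\ref{lem:event} and Proposition~\ref{prop:norm} below, $|\E_\cP f-\E_\cQ f|$ is at most $o(1)$ times the larger standard deviation.
\end{proof}

\subsection{The conditioning event}

By the definition of $s$, we can fix $\eta\in(0,d\eps/2)$ such that $w(\cB_v(\eta))\le\e^{sv}(1-\eps/2)^{-\kappa v/2}$ for all large $v$. Let $\cA_v$ be the family of graphs on $[v]$ with imbalance at most $\max\{\eta v,2\}$. Then
\begin{equation}\label{eq:Xi}
\Xi:=\sum_{1\le v\le(1-\eps/2)\ell_*}\e^v\,(v/L)^{\kappa v}\,w(\cA_v)=o(1).
\end{equation}
Indeed, each fixed term tends to $0$. Since $\e^{1+s}(v/L)^\kappa=(v/\ell_*)^\kappa$, the $v$-th term is at most $(1-\eps/2)^{\kappa v/2}$ once $v$ exceeds a constant. So dominated convergence applies.

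\begin{lemma}\label{lem:event}
We have $\P(\cE^c)=o(1)$.
\end{lemma}

\begin{proof}
If $\cE$ fails, take an inclusion-minimal violating set $S$ and let $v=|V(S)|$. Then $dv<|S|\le D$, so $v\le(1-\eps)\ell_*$. Deleting one edge from $S$ leaves a sparse graph on $V(S)$ with more than $dv-1$ edges. Hence $\imb(S)\le2$. Also $v^{r-1}p\le1$ by \eqref{eq:identities}. A union bound now gives
\[
\P(\cE^c)\le\sum_{v\le(1-\eps)\ell_*}\binom nv\rho^v\sum_{S\in\cA_v,\ |S|>dv}p^{|S|}
\le\sum_{v\le(1-\eps)\ell_*}\Big(\frac{\e k}v\Big)^v(v^{r-1}p)^{dv}\,w(\cA_v)\le\Xi ,
\]
where the last step uses $kp^d=L^{-\kappa}$.
\end{proof}

\subsection{The conditional low-degree norm}

\begin{proposition}\label{prop:norm}
We have $\|L'_{\le D}\|^2=1+o(1)$.
\end{proposition}

\begin{proof}
The conditional mean $\E[\phi_S\mid A]$ equals $((1-q)/q)^{|S|/2}$ if $S\subseteq A$, and is zero otherwise. Hence only sparse $S$ contribute. A sparse $S$ with $v$ vertices and $j$ edges contributes at most $\P(\cE)^{-2}\rho^{2v}(p^2/q)^j$. Let $w_{v,j}$ be the weight of the sparse graphs on $[v]$ with $j$ edges. Then
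\[
\P(\cE)^2\big(\|L'_{\le D}\|^2-1\big)\le\sum_{1\le v\le rD}\ \sum_{v/r\le j\le\min\{dv,D\}}\e^v\,w_{v,j}\,g(v,j),
\quad
g(v,j):=\Big(\frac{n\rho^2}v\Big)^v\Big(\frac{v^{r-1}p^2}q\Big)^j .
\]
By \eqref{eq:identities}, $g(v,dv)=(v/L)^{\kappa v}$. Also $g(v,v/r)\le n^{-cv}$, where $c=(2\alpha-\beta)/r-(2\gamma-1)$ is positive by \eqref{eq:regime}. Write $j=(1-x)dv+xv/r$ with $x\in[0,1]$. As $\log g$ is affine in $j$,
\[
g(v,j)\le(v/L)^{\kappa v(1-x)}\,n^{-cvx}.
\]

If $j\le(d-\eta)v$, then $x\ge\eta/d$. Since $v=O(L)$, we get $g(v,j)\le n^{-\Omega(v)}$, and these terms sum to $o(1)$ by \eqref{eq:weights}.

If $j>(d-\eta)v$, the graphs counted by $w_{v,j}$ lie in $\cA_v$, and $v\le D/(d-\eta)\le(1-\eps/2)\ell_*$. Since $g(v,j)\le(v/L)^{\kappa v}+n^{-cv}$, these terms sum to at most $\Xi+\sum_{v\ge1}(\e^2n^{-c})^v=o(1)$.
\end{proof}

\begin{remark}\label{rem:impossible}
\normalfont
Suppose the first inequality in \eqref{eq:regime} holds but $\alpha>(r-1)\gamma$. Then $\delta>\gamma$. Take $D=\binom nr$ and intersect $\cE$ with $\{|Z|\le2k\}$. All sums above are then restricted to $v\le2k$, where $v=o(L)$ and $v^{r-1}p\le1$. The same proof shows that no polynomial of any degree weakly separates $\cP$ and $\cQ$.
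\end{remark}

\section{Detection upper bound}\label{sec:upper}

Let $K_0=K_0(r,d)$ be a large constant. Choose integers $\ell=\ell_n$ with
\begin{equation}\label{eq:ell}
\{d\ell\}=o(1),\qquad
\ell\sim\begin{cases}(1+\eps/2)\,\ell_*&\text{if $d$ is irrational,}\\ K_0L&\text{if $d$ is rational.}\end{cases}
\end{equation}
This is possible because, for each $x>0$, the integers $\ell$ with $\{d\ell\}<x$ have bounded gaps. Put $m=\lfloor d\ell\rfloor$.

\begin{proof}[Proof of Theorem~\ref{thm:main} (upper bound)]
Proposition~\ref{prop:sep} below gives a polynomial $f$ of degree at most $(1+o(1))d\ell$ with $\E_\cP(f-1)^2+\E_\cQ f^2=o(1)$. Its two means differ by $1+o(1)$, and both variances are $o(1)$. For rational $d$, take $C'=2dK_0$.
\end{proof}

\subsection{Random balanced hypergraphs}

We first construct the random graph on which the test is based.

\begin{proposition}\label{prop:template}
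Let $0<\xi\le1/4$. There are constants $\Delta,C$, depending only on $r,d,\xi$, and for each large $\ell$ a random graph $G\in\cT_{\ell,\Delta}$, such that:
\begin{enumerate}
\item[(a)] $\P(T\subseteq G)\le(C\ell^{1-r})^{|T|}$ for every edge set $T$.
\end{enumerate}
If $d$ is irrational, we may also require the following.
\begin{enumerate}
\item[(b)] $\P(G=H)\le\e^{(-s+\xi)\ell}\,\ell^{-(r-1)m}$ for every $H$.
\item[(c)] For each fixed $\zeta>0$ there is $c>0$ such that, for large $\ell$, with probability at least $1-\e^{-c\ell}$,
\[
|G[U]|\le d|U|-c\ell\qquad\text{whenever }\ \zeta\ell\le|U|\le(1-\xi)\ell .
\]
\end{enumerate}
\end{proposition}

The proof uses two elementary lemmas.

\begin{lemma}\label{lem:forest}
Every graph has an orientation attaining its imbalance in which the incidences with positive share form a forest, and each tree of this forest has at most one vertex whose load is not $d$. If the graph is sparse, all loads in this orientation are at most $d$.
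\end{lemma}

\begin{proof}
Among optimal orientations, minimize the number of positive shares plus the number of vertices whose load is not $d$. Suppose the positive incidences contain a cycle, or a path between two vertices whose loads are not $d$. Change the shares along it alternately by $+x$ and $-x$. The objective is affine in $x$ until a share vanishes or the load of an endpoint reaches $d$. By optimality it is constant on this interval. Moving to an end of the interval contradicts minimality.

For the last claim, note that $\sum_v|\lambda_v-d|=d\ell-|H|$ only if all loads are at most $d$.
\end{proof}

We call such an orientation a \emph{forest orientation}.

\begin{lemma}\label{lem:few}
If $d$ is irrational, there is a function $\omega$ with $\omega(x)\to0$ as $x\to0$ for which the following holds. If integers $v_i\ge1$ and $m_i$ satisfy $\sum_iv_i=\ell$ and $\sum_i|m_i-dv_i|\le x\ell$, then there are at most $\omega(x)\ell$ indices $i$.
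\end{lemma}

\begin{proof}
For any integer $h\ge1$, at most $\ell/h$ indices have $v_i>h$. At most $x\ell/\min_{1\le j\le h}\operatorname{dist}(jd,\mathbb Z)$ have $v_i\le h$. Take the infimum over $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:template}]
Take an integer $\Delta\ge\max\{r,4rd/\xi\}$ large enough for Proposition~\ref{prop:count}(i). If $d$ is irrational, also take it large enough for part (ii) with $\xi/2$. Write $\cT=\cT_{\ell,\Delta}$, fix a forest orientation of each member, and let $G_0$ be uniform on $\cT$.

Call an incidence $(u,e)$ \emph{free} if its share is $0$. A \emph{move} replaces $u$ in $e$ by a vertex $u'\notin e$ of degree less than $\Delta$, such that the new set is not already an edge. The new incidence gets share $0$. A move preserves all loads, so the graph stays in $\cT$. The number of forbidden targets $u'$ is at most $rm/\Delta+r+\Delta\le\xi\ell/2$.

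\medskip\noindent\emph{Property (a) for $G_0$.}
Let $T$ have $j$ edges and $v=|V(T)|\le rj$ vertices. By symmetry, the number of pairs consisting of a graph in $\cT$ and an embedding of $T$ into it is $(\ell)_v|\cT|\,\P(T\subseteq G_0)$. Classify these pairs by the set $I$ of incidences of $T$ whose images are free. There are at most $2^{rj}$ classes.

In a nonempty class, the other incidences of $T$ form a forest $F$ on $v+j$ nodes. It has $h=v-(r-1)j+|I|$ components, each containing a vertex. Given a pair in the class, move the incidences in $I$ one after another. This can be done in at least $(\ell/2)^{|I|}$ ways. Record the final graph, the embedding of $F$ in its incidence graph, and, for each incidence in $I$, which vertex of the final edge was its target. The record determines both the pair and the moves. There are at most $|\cT|\,\ell^h\Delta^{v+j}r^{|I|}$ records. Hence $(\ell)_v\P(T\subseteq G_0)\le C^j\ell^{v-(r-1)j}$. As $(\ell)_v\ge(\ell/\e)^v$, property (a) follows. For rational $d$ we take $G=G_0$.

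\medskip\noindent\emph{Properties (a) and (b) for irrational $d$.}
Let $\sigma=\xi/(4rd)$. In each edge of $G_0$ that has a free incidence, designate one. Process these edges in order. With probability $\sigma$, move the designated incidence to a uniformly random permitted target. Let $G$ be the result.

Each edge $e$ of $G$ was either an edge of $G_0$, or was obtained by a move from one of at most $r\ell$ other sets. A specified move has conditional probability at most $2\sigma/\ell$. Therefore
\[
\max_{|T|=j}\P(T\subseteq G)\le(1+2r\sigma)^j\max_{|T|=j}\P(T\subseteq G_0).
\]
This gives (a). For $j=m$ the right side is at most $\e^{\xi\ell/2}/|\cT|$, which gives (b).

\medskip\noindent\emph{Property (c).}
Condition on $G_0$. Let $E(U)$ be the set of edges of $G_0$ whose positive shares all go to vertices of $U$. Moves do not affect positive incidences, so $|G[U]|\le|E(U)|\le d|U|$. It therefore suffices to treat the family
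\[
\mathcal U=\{U:\ \zeta\ell\le|U|\le(1-\xi)\ell,\ \ |E(U)|\ge d|U|-c\ell\}.
\]
Let $U\in\mathcal U$ and $c\le\kappa\zeta/(2r)$. The positive incidences of $E(U)$ form a forest on $U\cup E(U)$. So these edges have at least $(r-1)|E(U)|-|U|\ge\kappa\zeta\ell/2$ free incidences, and at least $\kappa\zeta\ell/(2r)$ of them have a designated one. Each designated incidence is moved to a vertex outside $U$ with conditional probability at least $\sigma\xi/2$. Put $x=\sigma\xi\kappa\zeta/(4r)$. The Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\P\big(|G[U]|>d|U|-x\ell/2\ \big|\ G_0\big)\le\e^{-x\ell/8}.
\end{equation}

It remains to bound $|\mathcal U|$. For $0<\tau\le1/r$, let $F_\tau$ be the forest of incidences with share at least $\tau$. Every component contains a vertex. If the components have $v_i$ vertices and $m_i$ edges, then
\[
\sum_i|m_i-dv_i|\le\imb(G_0)+2\tau rm\le3\tau rd\ell .
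\]
By Lemma~\ref{lem:few} there are at most $\omega(3\tau rd)\ell$ components.

The boundary of the node set $U\cup E(U)$ in $F_\tau$ consists of incidences $(v,e)$ with $v\in U$ and $e\notin E(U)$. Their total share is at most $d|U|-|E(U)|\le c\ell$, so there are at most $c\ell/\tau$ of them. The boundary, together with one bit per component, determines $U$. Hence
\[
|\mathcal U|\le2^{\omega(3\tau rd)\ell}\sum_{i\le c\ell/\tau}\binom{rm}i\le\e^{x\ell/16},
\]
if we choose first $\tau$ and then $c\le x/16$ small enough. A union bound with \eqref{eq:chernoff} proves (c).
\end{proof}

\subsection{Signed subgraph counts}

For irrational $d$, the small constant $\xi$ will be fixed in the proof of Lemma~\ref{lem:large}. For rational $d$ we take $\xi=1/4$. From now on $C$ denotes a constant that may change between occurrences and may depend on $\xi$.

\subsubsection{An orthogonal expansion under the planted distribution}

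For an edge set $H$ on $[n]$, define
\[
X_H=\rho^{-|V(H)|}\prod_{e\in H}\frac{Y_e-q}{p-q}.
\]
A \emph{pattern} is a triple $\pi=(U,T,W)$, where $T$ is an edge set and $W\subseteq V(T)\subseteq U\subseteq[n]$. Write $\pi\prec H$ if $U\subseteq V(H)$ and $\partial_HW\subseteq T\subseteq H$. With $y_e=(Y_e-\E_\cP[Y_e\mid Z])/(p-q)$, put
\begin{align*}
\psi_\pi&=\prod_{e\in T}y_e\ \prod_{i\in W}\frac{1-z_i}\rho\ \prod_{i\in V(T)\setminus W}\frac{z_i}\rho\ \prod_{i\in U\setminus V(T)}\Big(\frac{z_i}\rho-1\Big),\\
\nu(\pi)&=(1-q/p)^{-2|T|}\,\rho^{-|U|}\,p^{-|T|}\,(q/p)^{|\partial_TW|-d|W|}.
\end{align*}

\begin{lemma}\label{lem:expand}
Under $\cP$, we have $X_H=\sum_{\pi\prec H}\psi_\pi$, the $\psi_\pi$ are orthogonal, and $\E_\cP\psi_\pi^2\le\nu(\pi)$. Under $\cQ$, the $X_H$ are orthogonal and $\E_\cQ X_H^2\le\nu(V(H),H,V(H))$.
\end{lemma}

\begin{proof}
Splitting according to the value $W$ of $V(H)\setminus Z$ gives
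\[
X_H=\sum_{W\subseteq V(H)}\ \prod_{i\in W}\frac{1-z_i}\rho\prod_{i\in V(H)\setminus W}\frac{z_i}\rho\prod_{e\in\partial_HW}y_e\prod_{e\in H\setminus\partial_HW}(1+y_e).
\]
Expand the last product, and let $T$ be the set of all edges that contribute a factor $y_e$. For $i\in V(H)\setminus V(T)$, expand $z_i/\rho=1+(z_i/\rho-1)$. This proves the identity.

Patterns with different $T$ are orthogonal conditionally on $Z$. If $T$ agrees and $W$ differs, the product of the two functions is zero. If only $U$ differs, the product has an independent centered factor $z_i/\rho-1$.

In $\E_\cP\psi_\pi^2$, a vertex of $W$ contributes at most $\rho^{-2}$ and any other vertex of $U$ at most $\rho^{-1}$. An edge of $\partial_TW$ contributes at most $q/(p-q)^2$ and any other edge of $T$ at most $p/(p-q)^2$. Since $\rho=(q/p)^d$, the product of these bounds is $\nu(\pi)$. The claims under $\cQ$ follow from independence of the $Y_e$.
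\end{proof}

\subsubsection{A two-parameter family of counts}

Let $G$ and $\Delta$ be as in Proposition~\ref{prop:template}. Let $b$ be the least integer with $\Delta_1:=\binom{b-1}{r-1}\ge\Delta+rd$, and put $t_*=1/\log^2n$. For an integer $N$ with $\ell\le bN\le(1+2t_*)\ell$ and for $t\in[0,1]$, draw the following objects independently of each other and of $G$.
\begin{itemize}
\item A random lift $R_N$. Split $[bN]$ into $b$ blocks of size $N$. For each set of $r$ blocks, take an independent uniform perfect matching whose edges have one vertex in each of these blocks. Their union $R_N$ is $\Delta_1$-regular.
\item A set $V_1\subseteq[bN]$. It contains $[bN]\setminus[\ell]$, and it contains each vertex of $[\ell]$ independently with probability $t$.
\item A uniformly random injection $\iota:[bN]\to[n]$.
\end{itemize}
Define
\[
H=H_{N,t}=\{e\in G:e\not\subseteq V_1\}\ \cup\ \partial_{R_N}V_1 .
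\]
In the expressions $X_H$ and $\pi\prec H$, we identify $H$ with its image under $\iota$. Note that $H_{N,1}=R_N$. We call $(N,t)$ \emph{admissible} if $t\le t_*$. The test uses only admissible pairs, and the estimates below are uniform over them.

For every $t$, the graph $H$ has maximum degree at most $\Delta+\Delta_1$, and
\begin{equation}\label{eq:H}
|\partial_HW|\ge d|W|-\{d\ell\}\quad\text{for all }W\subseteq[bN],
\qquad
\P(T\subseteq H)\le(C\ell^{1-r})^{|T|}\quad\text{for all }T .
\end{equation}
For the first bound, sparsity of $G$ shows that at least $m-d(\ell-|W\setminus V_1|)$ edges of $G$ meet $W\setminus V_1$. At least $(\Delta_1-\Delta)|W\cap V_1|/r\ge d|W\cap V_1|$ edges of $R_N\setminus G$ meet $W\cap V_1$. All of these edges lie in $H$. In particular $V(H)=[bN]$. The second bound follows from $H\subseteq G\cup R_N$ and property (a), because a random matching contains $j$ given edges with probability at most $(N)_j^{1-r}\le(\e/N)^{(r-1)j}$.

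\begin{lemma}\label{lem:basic}
Let $v\ge1$ and $u=\ell^2/v$. The sum of $\P(\pi\prec H)^2\nu(\pi)$ over patterns with $|U|=v$ and $|T|=j$ is zero unless $j\le Cv$. It is at most
\begin{equation}\label{eq:basic}
n^{o(1)}C^v\,(u/k)^v\,(u^{r-1}p)^{-j}\ =\ n^{o(1)}C^v\,(L/u)^{\kappa v}\,(u^{r-1}p)^{dv-j},
\end{equation}
where $C$ depends only on $r,d,\xi$. If the sum is restricted to patterns with $|\partial_TW|\ge d|W|+x$, the bound can be multiplied by $(q/p)^x$.
\end{lemma}

\begin{proof}
The degree bound gives $j\le Cv$. By \eqref{eq:weights}, the number of patterns is at most
\begin{equation}\label{eq:npatterns}
(2\e^2)^v(n/v)^v\,v^{(r-1)j}.
\end{equation}
By \eqref{eq:H}, each has $\P(\pi\prec H)\le(2\ell/n)^v(C\ell^{1-r})^j$. If this probability is positive, then \eqref{eq:H} and \eqref{eq:ell} give $\nu(\pi)\le n^{o(1)}2^v\rho^{-v}p^{-j}$, with the extra factor $(q/p)^x$ in the restricted case. Multiply these bounds. The equality in \eqref{eq:basic} follows from $kp^d=L^{-\kappa}$.
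\end{proof}

Fix $\mu\ne2\delta$ with $\alpha/(r-1)<\mu<\gamma$, and set
\[
J=\lfloor n^{2\delta-\mu}\rfloor .
\]
Then either $J=0$ or $J=n^{\Omega(1)}$. Since $\mu>\delta$, we have $J+1\le\ell n^{-\Omega(1)}$. For any constant $C$, if $\zeta>0$ is small enough, then
\begin{equation}\label{eq:geom}
\sum_{J<v\le\zeta\ell}\big(C(v/\ell)^\kappa\big)^v\le n^{-\Omega(J+1)},
\end{equation}
because consecutive terms have ratio at most $C(\e\zeta)^\kappa\le1/2$. We use \eqref{eq:geom} twice, with constants that do not depend on $\zeta$. Fix $\zeta\le\xi$ small enough for both uses.

Let $\cG$ be the event that all of the following hold:
\begin{enumerate}
\item[(G1)] $|V_1|\le4t_*\ell$;
\item[(G2)] $|H[U]|\le d|U|$ whenever $J<|U|\le\zeta\ell$;
\item[(G3)] if $d$ is irrational, $G$ satisfies the inequalities of Proposition~\ref{prop:template}(c) with $\zeta/2$ in place of $\zeta$.
\end{enumerate}
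For admissible $(N,t)$, (G1) and (G3) fail with probability $\e^{-\Omega(t_*\ell)}$. By \eqref{eq:weights} and \eqref{eq:H}, the probability that some $v\le\zeta\ell$ vertices span $j=\lfloor dv\rfloor+1$ edges is at most
\[
\binom{2\ell}v\e^vv^{(r-1)j}(C\ell^{1-r})^j\le\big(C(v/\ell)^\kappa\big)^v.
\]
So \eqref{eq:geom} gives
\begin{equation}\label{eq:good}
\P(\cG^c)\le n^{-\Omega(J+1)}.
\end{equation}

Our basic counts are
\[
F_{N,t}(Y)=\E\big[X_H(Y)\,\mathbf 1_\cG\big],
\]
where the expectation is over $G,R_N,V_1,\iota$ only. On $\cG$, the graphs $H$ and $G$ differ in $O(t_*\ell)$ edges. Hence $F_{N,t}$ is a polynomial of degree at most $(1+o(1))d\ell$.

\subsection{Strong separation}

\begin{proposition}\label{prop:sep}
Some linear combination $f$ of the polynomials $F_{N,t}$, with $(N,t)$ admissible, satisfies $\E_\cP(f-1)^2+\E_\cQ f^2=o(1)$.
\end{proposition}

We first show that patterns with more than $J$ vertices contribute very little to each $F_{N,t}$. We then choose the linear combination to cancel the smaller patterns.

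\begin{lemma}\label{lem:large}
For admissible $(N,t)$, we have $\sum_{\pi:\,|U|>J}\P(\pi\prec H,\ \cG)^2\,\nu(\pi)\le n^{-\Omega(J+1)}$.
\end{lemma}

\begin{proof}
Write $v=|U|$, $j=|T|$ and $u=\ell^2/v$. We consider only patterns with $\P(\pi\prec H,\cG)>0$.

Suppose first that $J<v\le\zeta\ell$. Then $0\le j\le dv$ by (G2). Since \eqref{eq:basic} is monotone in $j$, it is at most $n^{o(1)}C^v\max\{u/k,(L/u)^\kappa\}^v$. Here $u/k=O(n^{\mu-\gamma})$ and $L/u=O(v/\ell)$. By \eqref{eq:geom}, these patterns contribute $n^{-\Omega(J+1)}$.

It now suffices to show that patterns with $v>\zeta\ell$ contribute $\e^{-\Omega(\ell)}$. For these, $u=\Theta(L)$, so $u^{r-1}p=n^{-\Theta(1)}$ by \eqref{eq:identities}. Sparsity of $G$ and (G1) give
\begin{equation}\label{eq:jbound}
j\le dv+O(t_*\ell).
\end{equation}
The error term is harmless, since $n^{O(t_*\ell)}=\e^{o(\ell)}$. If $d$ is rational, then $L/u\le3/K_0$, and \eqref{eq:basic} is at most $\e^{o(\ell)}(C(3/K_0)^\kappa)^v$. Choosing $K_0$ large finishes this case.

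Let $d$ be irrational, and let $c$ be the constant in (G3). We discard three kinds of pattern.
\begin{itemize}
\item Those with $\zeta\ell<v\le(1-\xi)\ell$. By (G1) and (G3), they have $j\le dv-c\ell/2$.
\item Those with $j\le dv-\xi\ell$.
\item Those with $2\xi\ell\le|W|\le(1-\xi)\ell$. Applying (G3) to $[\ell]\setminus\iota^{-1}(W)$ and using (G1) gives $|\partial_TW|=|\partial_HW|\ge d|W|+c\ell/2$.
\end{itemize}
By Lemma~\ref{lem:basic}, each kind contributes at most $C^\ell n^{-\Omega(\ell)}$.

Consider a remaining pattern $\pi\prec H$. Its set $U$ omits at most $2\xi\ell$ vertices of $H$, and $T$ omits at most $(d+2)\xi\ell$ edges. Either $W$ or $V(H)\setminus W$ has at most $2\xi\ell$ vertices. Thus on $\cG$ there are at most $\e^{o_\xi(1)\ell}$ such patterns, and their total contribution is at most
\begin{equation}\label{eq:max}
\e^{o_\xi(1)\ell}\,\max_\pi\ \P(\pi\prec H,\cG)\,\nu(\pi),
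\end{equation}
with the maximum taken over the remaining patterns.

Fix one of them. The image of $\iota$ contains $U$ with probability
\[
\binom{bN}v\frac{v!}{(n)_v}\le\e^{(-1+o_\xi(1))\ell}(\ell/n)^v .
\]
Given such an $\iota$, the event $\{\pi\prec H\}\cap\cG$ forces $G$ to be obtained from $\iota^{-1}(T)$ by deleting $O(t_*\ell)$ edges and adding at most $(d+2)\xi\ell$ edges. By \eqref{eq:weights}, the graphs so obtained have total weight at most $\e^{o_\xi(1)\ell}\ell^{-(r-1)j}$. By property (b), the conditional probability of the event is at most $\e^{(-s+o_\xi(1))\ell}\ell^{-(r-1)j}$. Finally, $\nu(\pi)\le\e^{o(\ell)}\rho^{-v}p^{-j}$ by \eqref{eq:H}. Using \eqref{eq:jbound}, we see that \eqref{eq:max} is at most the maximum over these patterns of
\[
\e^{(-1-s+o_\xi(1))\ell}\,(\ell/k)^v(\ell^{r-1}p)^{-j}
\le\e^{(-1-s+o_\xi(1))\ell}\,(L/\ell)^{\kappa v}
\le\e^{(-\kappa\log(1+\eps/2)+o_\xi(1))\ell}.
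\]
The last step uses \eqref{eq:ell} and $(L/\ell_*)^\kappa=\e^{1+s}$. We fix $\xi$ small enough that the exponent is negative.
\end{proof}

\begin{lemma}\label{lem:trunc}
If $J>0$ and $(N,t)$ is admissible, then $\sum_{\pi:\,|U|\le J}\P(\pi\prec H,\ \cG^c)^2\,\nu(\pi)\le n^{-\Omega(J)}$.
\end{lemma}

\begin{proof}
Let $x>0$ be a constant. The sum of $\nu(\pi)$ over patterns with $|U|\le xJ$ and $|T|\le C|U|$ is at most $n^{O(xJ)}$. By \eqref{eq:good}, these patterns contribute $n^{-\Omega(J)}$ if $x$ is small. For $xJ<v\le J$ we have $u=\ell^2/v=\Theta(n^\mu)$. Then $u^{r-1}p\ge1$ and $u/k=n^{-\Omega(1)}$, so \eqref{eq:basic} is $n^{-\Omega(J)}$ for every $j$.
\end{proof}

\begin{lemma}\label{lem:extrap}
Suppose $J>0$. There are finitely many admissible pairs $(N,t)$ and real numbers $c_{N,t}$, with $\sum|c_{N,t}|\le n^{o(J)}$, such that the numbers $a_\pi=\sum c_{N,t}\,\P(\pi\prec H_{N,t})$ satisfy
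\[
a_{(\varnothing,\varnothing,\varnothing)}=1,\qquad\sum_{\pi:\,1\le|U|\le J}a_\pi^2\,\nu(\pi)=o(1).
\]
\end{lemma}

\begin{proof}
We use the following bound for Lagrange interpolation at $B+1$ equally spaced nodes with spacing $h$. At a complex point within distance $R$ of all nodes, the Lagrange basis polynomials have absolute values summing to at most
\begin{equation}\label{eq:lagrange}
\sum_{i=0}^B\frac{R^B}{h^B\,i!\,(B-i)!}\le\Big(\frac{2\e R}{hB}\Big)^B .
\end{equation}
Take $B=C_1J$ for a large integer constant $C_1$. Below, $\pi$ is a pattern with $v=|U|\le J$ and $j=|T|$. None of the interpolation coefficients will depend on $\pi$.

\medskip\noindent\emph{Extrapolation in $t$.}
Given $G,R_N,\iota$, the event $\pi\prec H$ depends on $V_1$ only through the vertices of those edges of $G\cup R_N$ that meet $\iota^{-1}(U)$. There are at most $B$ such vertices. So $\P(\pi\prec H_{N,t})$ is a polynomial in $t$ of degree at most $B$. Interpolating at $t_i=it_*/B$, $0\le i\le B$, and evaluating at $t=1$ gives
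\[
\sum_ic_i'\,\P(\pi\prec H_{N,t_i})=\P(\pi\prec R_N),\qquad\sum_i|c_i'|\le(2\e/t_*)^B .
\]

\medskip\noindent\emph{Extrapolation in $N$.}
We have $\P(\pi\prec R_N)=\varrho_\pi(N)$ for a rational function $\varrho_\pi$. This function is zero unless every vertex of $W$ has degree $\Delta_1$ in $T$. In that case
\[
\varrho_\pi(x)=\frac1{(n)_v}\sum\frac{\prod_{i\in[b]}(x)_{v_i}}{\prod_{I\in\binom{[b]}r}(x)_{j_I}^{\,r-1}} .
\]
The sum is over colorings $U\to[b]$ in which each edge of $T$ has $r$ distinct colors and edges with the same color set are disjoint. Here $v_i$ counts the vertices of color $i$, and $j_I\le v$ counts the edges with color set $I$.

Let $Q(x)=(x)_J^{\,(r-1)\binom br}$. Then $Q\varrho_\pi$ is a polynomial of degree at most $B$. Interpolate it at the nodes
\[
N_i=\lceil\ell/b\rceil+i\,\lfloor t_*\ell/(bB)\rfloor,\qquad0\le i\le B,
\]
which lie in the permitted range for $N$. Divide by $Q(x)$ and average over the circle $|x|=\ell$. On this circle $|Q(N_i)/Q(x)|\le1$. By \eqref{eq:lagrange} we obtain coefficients $c_i''$, real by conjugation symmetry, such that
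\[
\sum_ic_i''\,\varrho_\pi(N_i)=\text{mean of $\varrho_\pi$ on }\{|x|=\ell\},\qquad\sum_i|c_i''|\le(C/t_*)^B .
\]
Set $c_{N_i,t_{i'}}=c_i''c_{i'}'$. The absolute values of these coefficients sum to $(\log n)^{O(J)}=n^{o(J)}$. For $|U|\le J$, the number $a_\pi$ is the mean of $\varrho_\pi$ on the circle. For the empty pattern it is $1$.

\medskip\noindent\emph{The remaining coefficients.}
Let $v\ge1$ and $\chi=v-(r-1)j$. The poles of $\varrho_\pi$ lie in $[0,v]$. By Cauchy's theorem, its mean is the same on every circle about $0$ of radius at least $2v$. Since $\varrho_\pi(x)=O(|x|^\chi)$ at infinity, $a_\pi=0$ if $\chi<0$.

If $\chi\ge0$, use the radius $2v$. On that circle each linear factor has modulus between $v$ and $3v$, so $|a_\pi|\le C^vv^\chi n^{-v}$. Moreover, $a_\pi\ne0$ implies $|\partial_TW|\ge\Delta_1|W|/r\ge d|W|$, and hence $\nu(\pi)\le2^v\rho^{-v}p^{-j}$. By \eqref{eq:npatterns}, the patterns with given $v$ and $j$ contribute at most
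\[
C^vv^\chi k^{-v}p^{-j}=C^v\,(v/k)^\chi\,(k^{r-1}p)^{-j}\le n^{-\Omega(v)}.
\]
Here we used $v=\chi+(r-1)j$, and that $J/k$ and $1/(k^{r-1}p)$ are both $n^{-\Omega(1)}$. Summing over $v$ and $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
By Lemma~\ref{lem:expand}, under $\cP$,
\[
F_{N,t}=\sum_{|U|\le J}\P(\pi\prec H)\,\psi_\pi-\sum_{|U|\le J}\P(\pi\prec H,\cG^c)\,\psi_\pi+\sum_{|U|>J}\P(\pi\prec H,\cG)\,\psi_\pi .
\]
The same lemma shows that $\E_\cQ F_{N,t}^2$ is at most the sum in Lemma~\ref{lem:large}. Indeed, $H=H'$ implies $(V(H'),H',V(H'))\prec H$, and this pattern has $bN>J$ vertices.

If $J=0$, take $f=F_{\lceil\ell/b\rceil,0}$. The first two sums combine to the constant $\P(\cG)=1-o(1)$, and Lemma~\ref{lem:large} gives the result.

If $J>0$, take $f=\sum c_{N,t}F_{N,t}$ with the coefficients of Lemma~\ref{lem:extrap}. Orthogonality, the triangle inequality and Lemmas~\ref{lem:large}--\ref{lem:extrap} give
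\[
\|f-1\|_{L^2(\cP)}\le o(1)+n^{o(J)}n^{-\Omega(J)}=o(1),\qquad
\|f\|_{L^2(\cQ)}\le n^{o(J)}n^{-\Omega(J)}=o(1).\qedhere
\]
\end{proof}

\appendix

\section{Counting balanced hypergraphs}\label{app:count}

This appendix proves Proposition~\ref{prop:count}. The only earlier lemmas that it uses are Lemmas~\ref{lem:forest} and~\ref{lem:few}. By \eqref{eq:weights}, deleting at most $\xi\ell$ edges from each member of a family reduces its weight by a factor of at most $\e^{o_\xi(1)\ell}$.

\paragraph{Graphs with prescribed loads.}
Give the vertices of $[M]$ \emph{demands} $x_i\in(0,d]$. An ordering of the vertices determines consecutive closed intervals of these lengths, starting from $0$. Call the ordering \emph{valid} if every interval of length less than $d$ contains an integer.

\begin{lemma}\label{lem:stair}
There is $K=K(r,d)$, bounded for $d$ in a bounded range, such that the following holds for large $M$. Suppose that at least $2^{-M}M!$ orderings are valid, and let $m=\lfloor\sum_ix_i\rfloor$. Then at least $K^{-M}M^{(r-1)m}$ graphs on $[M]$ have $m$ edges, maximum degree at most $K$, and an orientation with $\lambda_i\le x_i$ for all $i$.
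\end{lemma}

\begin{proof}
Fix a valid ordering. For $1\le j\le m$, put a vertex in the $j$-th edge if its interval overlaps $[j-1,j]$ in positive length, and let that length be its share. Apart from the first and the last, these intervals contain no integer, so they have length $d>1/(r-1)$. Hence each edge receives at most $r$ vertices.

The incidences defined so far form a forest, because from left to right each one involves a new node. Say the forest has $h$ components. Each contains a vertex, and $(r-1)m-M+h$ places in edges remain unfilled.

Let $K_1=\lceil4rd\rceil+r$, which bounds the degrees in the forest. Fill the places one at a time, with share $0$. Each time, choose a vertex of degree less than $K_1$ that lies in no edge meeting the current edge. There are at least $M-rm/K_1-r^2K_1\ge M/2$ choices. The resulting graph is simple and has the required properties.

The shape of the forest is determined by how the interval endpoints and the integers interleave. So there are at most $4^{M+m}$ shapes, and we keep only the most common one. Given this shape and the final graph, the ordering and the filling are determined by an embedding of the forest in the incidence graph and an order within each edge. There are at most $M^hK_1^{M+m}r!^m$ possibilities. The number of graphs is therefore at least
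\[
\frac{2^{-M}M!\,(M/2)^{(r-1)m-M+h}}{4^{M+m}\,M^hK_1^{M+m}\,r!^m}\ge K^{-M}M^{(r-1)m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}(i)]
Apply Lemma~\ref{lem:stair} with $M=\ell$ and all demands equal to $d$. Members of $\cT_\ell$ have imbalance less than $1$, so $s\ge-\log K$.
\end{proof}

\paragraph{Passing to all sizes.}
Given $\xi\in(0,1)$ and a small $\xi'\in(0,\xi/\e)$, call a graph on $[\ell]$ \emph{concentrated} if some set of at most $\xi'\ell$ vertices meets more than $\xi\ell$ edges. Choose the set, then $j=\lceil\xi\ell\rceil$ edges meeting it, and then the other edges. This bounds the weight of the concentrated graphs by
\begin{equation}\label{eq:conc}
2^\ell\,\frac{(\xi'\ell)^j}{j!}\,\e^\ell\le(2\e)^\ell(\e\xi'/\xi)^{\xi\ell}\le\e^{(s-2)\ell},
\end{equation}
where we fix $\xi'=\xi'(\xi)$ small enough for the last inequality.

\begin{lemma}\label{lem:allsizes}
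For every $\eta>0$, we have $\liminf_{\ell\to\infty}\ell^{-1}\log w(\cB_\ell(\eta))\ge s$.
\end{lemma}

\begin{proof}
Fix a small $\xi>0$ and put $\Delta=\lceil r(d+1)/\xi'\rceil$. There are arbitrarily large $\ell$ with $w(\cB_\ell(\xi))\ge\e^{(s-\xi)\ell}$. Discard the concentrated graphs. In each remaining graph, delete the edges meeting the at most $\xi'\ell$ vertices of degree greater than $\Delta$. This leaves a family $\mathcal H\subseteq\cB_\ell(2\xi)$ with maximum degree at most $\Delta$ and weight at least $\e^{(s-o_\xi(1))\ell}$.

A \emph{configuration} has $\ell$ labeled vertices, each with at most $\Delta$ ordered ports, and $m$ labeled edges, each with $r$ ordered ports. It also has a perfect matching between the vertex ports and the edge ports. Give it weight
\[
\ell^{-(r-1)m}\Big/\Big(m!\,r!^m\prod_v\deg(v)!\Big).
\]
The configurations representing a given multi-hypergraph have total weight at most $\ell^{-(r-1)m}$, with equality if it is simple. Orientations of configurations are defined as for graphs, with matched pairs of ports as incidences.

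We certify small imbalance by a local computation. The convex function
\[
\Phi(\theta)=\sum_v\sqrt{(\lambda_v-d)^2+\xi^2}
\]
has a $(\Delta/\xi)$-Lipschitz gradient. Run projected gradient descent on the set of orientations, with step $\xi/\Delta$, starting from $\theta^0\equiv1/r$. For any minimizer $\theta^*$, the standard convergence bound \cite[Theorem~3.1]{BT} is
\[
\Phi(\theta^R)-\Phi(\theta^*)\le\frac{\Delta}{\xi}\cdot\frac{\|\theta^0-\theta^*\|^2}{2R}\le\frac{\Delta m}{2\xi R}.
\]
So there is $R$, independent of $\ell$, such that $\Phi(\theta^R)\le4\xi\ell$ for all members of $\mathcal H$. In each step, the new shares of an edge depend only on its old shares and the loads of its vertices.

The \emph{label} of an incidence $(v,e)$ is the sequence $(\theta^t(v,e),\lambda_v^t)_{0\le t\le R}$. The \emph{type} of a vertex or edge is the list of labels at its ports. By induction on $t$, the number of possible labels and types is bounded independently of $\ell$. The \emph{profile} $P$ of a configuration lists the numbers $a_i$ of vertices of each type, $b_i$ of edges of each type, and $c_i$ of incidences with each label.

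Let $P$ be the profile of some configuration. Assign types with these multiplicities, and match ports with equal labels in any way. By induction on $t$, gradient descent on the result reproduces the assigned labels. So this procedure lists each configuration with profile $P$ exactly once, and their total weight is
\[
W(P)=\frac{\ell!\,\prod_ic_i!}{\ell^{(r-1)m}\,r!^m\,\prod_v\deg(v)!\,\prod_ia_i!\,\prod_ib_i!}.
\]
The same argument applies to the multiple $jP$, on $j\ell$ vertices. By Stirling's formula,
\[
\log W(jP)=j\log W(P)+O(j\log\ell),
\]
with a constant independent of $j$ and $\ell$. The terms in $j\log j$ cancel because $\ell+rm=(r-1)m+\ell+m$.

There are only $\ell^{O(1)}$ profiles. Hence we can fix a large $\ell$ and a profile $P$ arising from $\mathcal H$ such that $W(jP)\ge\e^{(s-o_\xi(1))j\ell}$ for all $j$. The profile determines $\Phi(\theta^R)$. So every configuration with profile $jP$ has imbalance at most $4\xi j\ell$.

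Now let $j\to\infty$. Call an edge \emph{defective} if it repeats a vertex or shares two vertices with another edge. Each label that occurs in $jP$ occurs at least $j$ times, and degrees are bounded. So in a uniformly random configuration with this profile, each edge is defective with probability $O(1/j)$. At least half of the configurations therefore have $O(1)$ defective edges. Delete these edges. Each resulting simple graph comes from at most $j^{O(1)}$ multi-hypergraphs. We obtain graphs of imbalance at most $4\xi j\ell+O(1)$ and total weight at least $j^{-O(1)}W(jP)$.

Adding fewer than $\ell$ isolated vertices reaches every large size, and changes the weight by a bounded factor. Thus $\liminf_{\ell'\to\infty}\frac1{\ell'}\log w(\cB_{\ell'}(5\xi))\ge s-o_\xi(1)$. Let $\xi\to0$.
\end{proof}

\paragraph{From approximate to exact balance.}

\begin{proof}[Proof of Proposition~\ref{prop:count}(ii)]
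It suffices to prove the bound $\e^{(s-o_\xi(1))\ell}$ for small $\xi$. Let $x_0=d-1/(r-1)>0$. The multiples of $d$ are dense modulo $1$. So there is $h=h(r,d)$ such that, for every real $x$, one of the intervals $[x+id,\ x+id+x_0]$ with $0\le i\le h$ contains an integer. Set
\[
N=\lceil(r+1)\xi\ell\rceil,\qquad N_1=(r-1)\lceil d\rceil N,\qquad M=(h+1)N_1,\qquad\ell_0=\ell-M .
\]
Then $M=\Theta(\xi\ell)$, with constants depending only on $r$ and $d$. Choose $\eta\in(0,1)$ with $\omega(\eta)\le\xi'/2$, and let $\Delta_0=2r(d+1)/\xi'$.

Take a graph in $\cB_{\ell_0}(\eta)$ that is not concentrated, together with a forest orientation. By Lemma~\ref{lem:few}, the forest has at most $\xi'\ell_0/2$ trees. Hence at most $\xi'\ell_0$ vertices have load different from $d$ or degree greater than $\Delta_0$. Delete the at most $\xi\ell_0$ edges that meet them. All loads are now at most $d$, and they equal $d$ outside some set of exactly $N$ \emph{marked} vertices. By Lemma~\ref{lem:allsizes} and \eqref{eq:conc}, the resulting family $\mathcal F$ has weight at least $\e^{(s-o_\xi(1))\ell}$.

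We extend each member of $\mathcal F$ to $[\ell]$ in two steps. First, attach $\lceil d\rceil$ edges to each marked vertex $v$. Each consists of $v$ and $r-1$ of the first $N_1$ new vertices, and each of these new vertices is used once. There are at least $\e^{-O(M)}M^{N_1}$ ways to do this. In each such edge, give $v$ the share $(d-\lambda_v)/\lceil d\rceil$ and divide the rest equally. Every old vertex now has load $d$.

Second, give each new vertex the demand $d$ minus its current load. The first $N_1$ have demands in $[x_0,d]$, and the other $hN_1$ have demand $d$. Order each of the two groups arbitrarily. Before each vertex of the first group, insert at most $h$ vertices of the second, so that its interval contains an integer. Place the unused vertices at the end. This gives $N_1!(M-N_1)!\ge2^{-M}M!$ valid orderings. Add any of the graphs on the new vertices supplied by Lemma~\ref{lem:stair}.

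The result is simple, and all its loads are at most $d$. The demands sum to $d\ell$ minus the number of edges present before the second step, so it has $\lfloor d\ell\rfloor$ edges. It therefore lies in $\cT_{\ell,\Delta}$ for some $\Delta$ independent of $\ell$. It also determines the original member of $\mathcal F$, which is its induced subgraph on $[\ell_0]$.

If $m'=O(M)$ edges are added in total, we have produced at least $\e^{-O(M)}M^{(r-1)m'}$ extensions. Their total weight, divided by the weight of the original graph, is at least
\[
\e^{-O(M)}\,(M/\ell)^{(r-1)m'}\,(\ell_0/\ell)^{(r-1)d\ell}=\e^{-o_\xi(1)\ell}.\qedhere
\]
\end{proof}

\paragraph{Estimates for the constant.}

\begin{proof}[Proof of Proposition~\ref{prop:count}(iii)]
A member of $\cB_\ell(\eta)$ has $j$ edges with $|j-d\ell|\le\eta\ell$, and the graphs with $j$ edges have weight at most $(\ell/r!)^j/j!$. Stirling's formula gives $I_r(d)\ge0$.

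For $d\ge3$, write $d=d_1+d_2$ with $d_1$ an integer and $2\le d_2<3$. Put $m=d_1\ell$. The configurations in which every degree is $rd_1$ have total weight
\[
\frac{(rm)!}{\ell^{(r-1)m}\,m!\,r!^m\,(rd_1)!^{\,\ell}}=\exp\Big(\ell\Big(d\log\frac\e{r!\,d}+O_r(\log d)\Big)\Big).
\]
Remove defective edges as in the proof of Lemma~\ref{lem:allsizes}. This gives simple graphs of imbalance $O(1)$ with respect to $d_1$, and loses only a factor $\ell^{O(1)}$ in weight.

Take the union of such a graph with a member of the family $\cT_\ell$ for density $d_2$. By part (i), that family has weight at least $\e^{-O_r(\ell)}$. By symmetry and Markov's inequality, at least half of its members share only $O(1)$ edges with the first graph. For these, the union has imbalance $O(1)$ with respect to $d$, and its weight is at least the product of the two weights. Each union arises from at most $\ell^{O(1)}\sum_{i\le3\ell}\binom{\lfloor d\ell\rfloor}i=d^{O(\ell)}$ pairs. Hence $I_r(d)=O_r(\log d)$.
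\end{proof}

\end{document}
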